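# Topologically robust zero-sum games and hexagonal dissections – The structure of all coexistence networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coexistence network is a connected interaction network on which all strategies of the antisymmetric Lotka-Volterra equation survive, whatever the interaction strengths. Geiger, Knebel, and Frey characterized the coexistence networks that have a directed Hamiltonian cycle, and asked whether all others arise from these by deleting edges. We answer this question affirmatively by determining all coexistence networks with $S\ge3$ nodes. Every dissection of a $2S$-gon into hexagons defines a Hamiltonian network on $S$ nodes. The coexistence networks are exactly the strongly connected spanning subnetworks of these networks, and the edge-maximal ones correspond bijectively to the dissections. We deduce a closed formula for the number of edge-maximal coexistence networks, the sharp bound $(S-1)(S+9)/8$ on the number of edges with all cases of equality, and the value $\ln 2$ for the largest limiting dimer entropy of coexistence networks.

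## 1. Introduction

*Coexistence that does not depend on rates.* In an evolutionary zero-sum game, a directed network records which strategy dominates which, and positive weights record how strongly. The set of surviving strategies usually depends on the weights [2, 3]. For some networks, such as the rock-paper-scissors cycle, no choice of weights causes an extinction. Geiger, Knebel, and Frey [1] named them *coexistence networks*.

*The Hamiltonian case.* The main theorem of [1] treats networks of odd size with a directed cycle through all nodes. Such a network is a coexistence network exactly when its remaining edges obey two parity rules, the cycle condition and the crossing condition. A Hamiltonian coexistence network to which no edge can be added is called *generating*. A computer enumeration in [1] showed that every coexistence network with at most nine nodes is a spanning subnetwork of a generating one. Whether this holds for all sizes was left open, as was the existence of coexistence networks whose interaction matrix has a degenerate kernel. For arbitrary size, two families of generating networks were exhibited.

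*Later work.* Yin, Chen, and Sinopoli [4] describe weight-dependent coexistence for four strategies. Two recent results on Pfaffian graphs also apply, because a factor-critical coexistence network becomes a Pfaffian graph when one new node is joined to all of its nodes. The randomized algorithm of Pant and Singh [5] tests whether an orientation is Pfaffian, but it does not describe the networks that pass the test. Feng, Huang, Lai, and Yan [6] prove that a Pfaffian graph on $2k$ nodes with a perfect matching has at most $k(k+1)$ edges. This gives a bound of $(S^2+3)/4$ edges for a factor-critical coexistence network with $S$ nodes.

*This work: an explicit model for all coexistence networks.* We remove the Hamiltonian hypothesis and replace the parity rules by a construction from dissections of a polygon into hexagons (Theorem 1). Both open questions above are thereby settled. The construction also lets us count the generating networks (Theorem 2), find all densest coexistence networks (Theorem 3), and determine the largest dimer entropy (Theorem 4). Our edge bound is sharp and is asymptotically half of the bound obtained from [6].

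*Origin of the tools.* The routes that we draw in a dissection are directed versions of the accordions of Manneville and Pilaud [7], who build on Garver and McConville [8]. Our obstruction to coexistence is a combinatorial form of the condensate vectors of [3] and a variant of Neumann-Lara's semikernels [9]. We use Tucker's theorem on antisymmetric matrices [10] and the classical device of a maximal strongly connected subgraph (compare [11]). The enumeration of dissections up to symmetry follows a standard method [12].

*Plan of the paper.* Sections 2 and 3 fix the notation and describe the construction. Sections 4–6 state and illustrate the results, and Section 7 concludes. All proofs are in the Supplementary Material that follows the references.

## 2. The antisymmetric Lotka-Volterra equation and its networks

*Networks and weights.* A *digraph* is finite and has no loops or repeated edges, but it may contain both $i\to j$ and $j\to i$. A *network* is a digraph without such opposite edges whose underlying undirected graph is connected. A subnetwork is *spanning* if it contains all nodes. We write $D[I]$ for the digraph induced by $D$ on a node set $I$.

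Give each edge $i\to j$ of a network a weight $w(i,j)>0$, and put $w(i,j)=0$ for all other ordered pairs. The antisymmetric Lotka-Volterra equation for the concentrations $\rho_1,\dots,\rho_S$ is

$$
\dot\rho_i=\rho_i\,(A\rho)_i,\qquad A_{ij}=w(j,i)-w(i,j). \tag{1}
$$

*Algebraic form of coexistence.* For positive initial data, all concentrations stay bounded away from zero if and only if $Ap=0$ for some strictly positive vector $p$ [2, 3]. A network is therefore a *coexistence network* if such a vector exists for every choice of positive weights. We work with this definition and disregard the network with a single node.

## 3. Hexangulations and their networks

### 3.1 Routes

*Hexangulations.* Let $S=2n+1$ with $n\ge1$. Color the corners of a convex $2S$-gon alternately black and white, and place the nodes on the black corners in any order. In the clockwise direction, node $i$ is followed by a white corner $i'$ and then by a node $i^+$. We write $s_i$ for the side of the polygon that starts at $i$, and $e_i$ for the side that ends at $i$.

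A *hexangulation* $Q$ consists of this cyclic order together with noncrossing diagonals that cut the polygon into hexagons. There are then $n$ hexagons. These diagonals and the sides of the polygon are the *chords* of $Q$. A diagonal cuts off a polygon that is itself dissected into hexagons, and so has an even number of corners. Hence every chord joins a black corner to a white one.

*Entries and exits.* Traverse a hexagon clockwise. Call a side an *entry* if it runs from black to white, and an *exit* otherwise. Entries and exits alternate around the hexagon. Each diagonal is an entry of one hexagon and an exit of another. Each $s_i$ is an entry and each $e_i$ is an exit.

*The network of a hexangulation.* A *route* is a sequence

$$c_0,h_1,c_1,\dots,h_k,c_k\qquad(k\ge0)$$

in which $c_{l-1}$ is an entry of the hexagon $h_l$, and $c_l$ is an exit of $h_l$ that **shares a corner** with $c_{l-1}$. We then write $c_0\rightsquigarrow c_k$. Thus a route may leave a hexagon by either neighboring side, but never by the opposite side. The network $\mathcal N(Q)$ has the edges

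$$
i\to j\quad\Longleftrightarrow\quad i\ne j\ \text{ and }\ s_i\rightsquigarrow e_j . \tag{2}
$$

The chords at the black corner $i$ form a route from $s_i$ to $e_i$. Those at the white corner $i'$ form a route from $s_i$ to $e_{i^+}$. In particular, $\mathcal N(Q)$ contains the clockwise Hamiltonian cycle.

*Examples.* A single hexagon gives the rock-paper-scissors cycle. The decagon $1,1',\dots,5,5'$ with the diagonal $[5,2']$ gives the directed five-cycle with the additional edges $2\to5$ and $5\to3$.

### 3.2 Inserting a hexagon

For a chord $c$, put

$$
Y(c)=\{y: s_y\rightsquigarrow c\},\qquad X(c)=\{x: c\rightsquigarrow e_x\}.
$$

Let $c$ have black corner $z$ and white corner $u'$. Cut the polygon along $c$; if $c$ is a side, one of the two parts is just a segment. The part bounded by the clockwise arc from $z$ to $u'$ keeps the corner $u'$. In the other part, rename this corner $b'$. Between the two parts, glue in a hexagon with clockwise corners

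$$z,\ u',\ a,\ a',\ b,\ b',$$

where $a$ and $b$ are new nodes. Call the resulting hexangulation $Q^+$.

**Lemma 1.** *The network $\mathcal N(Q^+)$ is obtained from $\mathcal N(Q)$ by adding the nodes $a,b$ and the edges*

$$
y\to a\quad(y\in Y(c)),\qquad a\to b,\qquad b\to x\quad(x\in X(c)). \tag{3}
$$

*Every hexangulation with at least two hexagons arises by such an insertion in at least two ways whose pairs $\{a,b\}$ are disjoint.*

## 4. All coexistence networks

### 4.1 The classification

**Theorem 1.** *Let $\mathcal N$ be a network with $S\ge2$ nodes.*

1. *$\mathcal N$ is a coexistence network if and only if $S$ is odd and $\mathcal N$ is a strongly connected spanning subnetwork of $\mathcal N(Q)$ for some hexangulation $Q$.*
2. *In that case, the kernel of $A$ is one-dimensional for every choice of positive weights.*
3. *The map $Q\mapsto\mathcal N(Q)$ is a bijection from the hexangulations on a given node set to the generating coexistence networks on that set.*

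*Relation to the Hamiltonian case.* By Theorem 1, every coexistence network is obtained from a generating one by deleting edges. Combined with the theorem of [1], this extends the cycle and crossing conditions to all networks. A network of odd size is a coexistence network exactly when it is strongly connected and its nodes can be numbered so that adding the missing edges of $1\to2\to\dots\to S\to1$ produces a network obeying both conditions. The proof of Theorem 1 itself does not use the theorem of [1].

*Idea of the proof.* We show that every coexistence network has an edge $a\to b$ that is the only edge leaving $a$ and the only edge entering $b$. Delete $a$ and $b$, and replace each path $y\to a\to b\to x$ with $y\ne x$ by the edge $y\to x$. By induction, the smaller digraph fits into a hexangulation. All routes that represent the replaced paths turn out to pass through one chord. Inserting a hexagon at this chord restores $a$ and $b$.

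*Illustration.* The nine-node example of [1] is the cycle $1\to\dots\to9\to1$ with the extra edges $2\to7$, $4\to7$, and $9\to3$. Eliminating the pairs $(1,2)$, $(5,6)$, and $(3,4)$ leaves the triangle $7\to8\to9\to7$. The three insertions can be chosen so that all four hexagons meet at corner $7$. The example is therefore contained in a relabeled copy of the black fan described in Section 5.

### 4.2 The number of generating networks

Following [1], we call two networks *equivalent* if they differ by a relabeling, possibly combined with the reversal of all edges. Put

$$
\beta_r(k)=\frac{r}{5k+r}\binom{5k+r}{k}
$$

for integers $k\ge0$, and $\beta_r(k)=0$ if $k$ is not an integer.

**Theorem 2.** *Let $S=2n+1\ge3$. The number of generating coexistence networks that contain the cycle $1\to\dots\to S\to1$ is the Fuss–Catalan number $\beta_1(n)=\frac1{4n+1}\binom{5n}{n}$. The number of equivalence classes of generating coexistence networks is*

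$$
g_S=\frac{\beta_1(n)}{2S}+\frac13\,\beta_2\!\left(\frac{n-1}{3}\right)+\frac12\,\beta_1\!\left(\frac n2\right)+\frac12\,\beta_3\!\left(\frac{n-1}{2}\right). \tag{4}
$$

*The number of equivalence classes of all coexistence networks of odd size $S$ is $2^{S^2/8+O(S)}$.*

The first values of (4) are as follows.

| $S$ | 3 | 5 | 7 | 9 | 11 | 13 | 15 |
|---|---|---|---|---|---|---|---|
| $g_S$ | 1 | 1 | 4 | 19 | 124 | 931 | 7801 |

They agree with the computer enumeration of [1], which found four generating networks for $S=7$, and 1454 non-generating networks among the 1473 coexistence networks for $S=9$.

## 5. The densest coexistence networks

Call two distinct hexagons *linked* if some route contains both. Let $\lambda(Q)$ be the number of linked pairs.

**Theorem 3.** *Let $S=2n+1\ge3$. The network $\mathcal N(Q)$ has $3n+\lambda(Q)$ edges. Every generating coexistence network has at least $2S-3$ edges, and every coexistence network has at most*

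$$
3n+\binom n2=\frac{(S-1)(S+9)}{8} \tag{5}
$$

*edges. The upper bound is attained exactly by the networks $\mathcal N(Q)$ in which any two diagonals bounding the same hexagon share a corner. For $n\ge2$ there are $2^{n-2}$ such networks up to relabeling.*

*The white fan.* Number the nodes clockwise and let all hexagons contain the white corner $S'$. Then $\mathcal N(Q)$ consists of the Hamiltonian cycle and all edges $j\to i$ with $j>i$ both odd. This is the cycle with a complete subnetwork from [1]. By Theorem 3, no coexistence network is denser.

*The black fan.* Let all hexagons contain the black corner $S$. The edges are then

$$
S\to2k-1\to2k\to S\quad(1\le k\le n),\qquad 2k\to2l-1\quad(1\le k<l\le n). \tag{6}
$$

This network also attains (5). For $n\ge2$, it is a Hamiltonian completion of the non-Hamiltonian network formed by $n$ rock-paper-scissors cycles with one common node.

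## 6. Application to dimers on graphs of odd size

*Pfaffian orientations.* For odd $S$, let $A_{\hat i}$ be $A$ without row and column $i$. The adjugate vector $r_i=(-1)^{i+1}\operatorname{Pf}(A_{\hat i})$ satisfies $Ar=0$, and it is nonzero exactly when the kernel of $A$ is one-dimensional (see [1, Sec. 3.3]). The entry $r_i$ is a signed sum of monomials in the weights, one for each perfect matching of $\mathcal N-i$.

A graph is *factor-critical* if deleting any one node leaves a graph with a perfect matching. As in [1], an orientation of such a graph is called *Pfaffian* if all monomials in all entries of $r$ have the same sign.

**Theorem 4.** *Let $S=2n+1\ge3$.*

1. *A factor-critical graph on $S$ nodes has a Pfaffian orientation if and only if it is a spanning subgraph of the undirected graph underlying some $\mathcal N(Q)$.*
2. *If $v$ is a node of a coexistence network $\mathcal N$ of size $S$, then $\mathcal N-v$ has at most $2^{n-1}$ perfect matchings. The black fan attains this bound at $v=2n$.*

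*The largest dimer entropy.* Let $M_S$ be the largest total number of near-perfect matchings in a coexistence network of size $S$. Theorem 4 gives $2^{n-1}\le M_S\le S\,2^{n-1}$, and hence

$$
\lim_{n\to\infty}\frac{\ln M_{2n+1}}{n}=\ln2\approx0.693 .
$$

For comparison, the triangulated cycles of [1] have entropy $\ln\frac{1+\sqrt5}{2}\approx0.481$ per dimer.

## 7. Summary and outlook

Every coexistence network can be built in two steps: choose a hexangulation, and delete edges from its network while preserving strong connectivity. This description gives the Hamiltonian completion of every coexistence network, the number of generating networks, and sharp bounds on edges and matchings. The total number of coexistence networks has been determined here only up to a factor $2^{O(S)}$. An exact count would have to account for networks that have several completions.

---

# Supplementary Material

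Section S1 establishes the properties of hexangulations that we need. Section S2 proves Theorem 1, Section S3 proves Theorems 2 and 3, and Section S4 proves Theorem 4.

## S1. Properties of hexangulations

Let $T$ be the tree whose vertices are the hexagons and chords of $Q$, with each hexagon joined to its six sides. Its leaves are the sides of the polygon. No chord is both an entry and an exit of the same hexagon, so a route never backtracks in $T$. A route is therefore the unique path in $T$ between its ends. Routes can be concatenated at a common end chord, and any part of a route between two chords is a route.

### S1.a Insertion and rigidity

*Proof of Lemma 1.* In clockwise order, the sides of the new hexagon $h$ are

$$c_{\rm in}=[z,u'],\quad e_a,\quad s_a,\quad e_b,\quad s_b,\quad c_{\rm out}=[b',z].$$

A route can pass from $c_{\rm in}$ to $e_a$ or $c_{\rm out}$, from $s_a$ to $e_a$ or $e_b$, and from $s_b$ to $e_b$ or $c_{\rm out}$. Routes between old sides are preserved, with $c$ replaced by $c_{\rm in},h,c_{\rm out}$. The remaining passages give exactly the edges (3).

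For the last assertion, note that a hexangulation with $n\ge2$ has at least two hexagons bounded by only one diagonal. Each of them has five consecutive sides on the boundary of the polygon. Four consecutive ones among these have the form $e_a,s_a,e_b,s_b$, so the hexagon arises by insertion at a side of the remaining polygon. The corners $a,b$ belong to no other hexagon, which makes the pairs disjoint. ∎

**Lemma 2.** *The digraph $\mathcal N(Q)$ has no opposite edges, and the clockwise cycle is its only directed Hamiltonian cycle. Its directed triangles are the $n$ triples of black corners of the hexagons. If $\mathcal N(Q)$ is a spanning subnetwork of $\mathcal N(Q')$, then $Q=Q'$.*

*Proof.* The first three assertions hold for one hexagon. We check that they survive an insertion at $c=[z,u']$.

The edges (3) create no opposite pair. A Hamiltonian cycle of $\mathcal N(Q^+)$ contains a path $y\to a\to b\to x$ with $y\ne x$ and $s_y\rightsquigarrow c\rightsquigarrow e_x$. Replacing this path by $y\to x$ gives a Hamiltonian cycle of $\mathcal N(Q)$, which must be the clockwise one. So $x=y^+$, and $c$ is a chord at the corner $y'$. Hence $y=u$, and the original cycle is clockwise.

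A new directed triangle has the form $y\to a\to b\to y$ with $s_y\rightsquigarrow c\rightsquigarrow e_y$. This condition says that $c$ is a chord at the corner $y$, that is, $y=z$.

Now suppose $\mathcal N(Q)\subseteq\mathcal N(Q')$. The two networks have the same Hamiltonian cycle and the same $n$ triangles. It remains to show that these data determine the white corners of each hexagon $h$.

The three white corners of $h$ divide the nodes into three cyclic intervals, each containing one black corner of $h$. Every other hexagon lies behind a side of $h$, so its triangle is contained in one interval. Neighboring hexagons share a black corner. Hence the triangles behind a side of $h$ connect all nodes behind that side to its black end. The three intervals are therefore the connected components of the graph formed on all nodes by the other $n-1$ triangles. These components determine the white corners of $h$. ∎

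### S1.b A common chord

**Lemma 3.** *Let $X,Y$ be nonempty node sets with $s_y\rightsquigarrow e_x$ for all $y\in Y$ and $x\in X$. Then some chord $c$ satisfies $Y\subseteq Y(c)$ and $X\subseteq X(c)$.*

*Proof.* Let $T_Y$ and $T_X$ be the smallest subtrees of $T$ that contain $\{s_y:y\in Y\}$ and $\{e_x:x\in X\}$, respectively.

Suppose that both contain a hexagon $h$. Let $B_Y$ and $B_X$ be the sets of sides of $h$ that belong to $T_Y$ and $T_X$. By minimality, each set has at least two elements. If $f\in B_Y$ and $g\in B_X$ are distinct, then the path from some $s_y$ to some $e_x$ contains $f,h,g$ in this order. This path is a route, so $f$ is an entry, $g$ is an exit, and they share a corner.

Every element of either set has a distinct partner in the other. Thus $B_Y$ consists of entries, $B_X$ consists of exits, and every side in $B_Y$ is adjacent to every side in $B_X$. This is impossible, since two entries of a hexagon have only one adjacent exit in common.

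So the subtrees share no hexagon. They share no diagonal either, because a diagonal in one of these minimal subtrees is accompanied by both of its hexagons. They also contain different sides of the polygon, and are therefore disjoint. The path in $T$ that joins them has at least one edge, so it contains a chord $c$. Every route from an $s_y$ to an $e_x$ passes through $c$. ∎

## S2. Proof of the classification

### S2.a Set-up: eliminating an edge

Let $D$ be a digraph with node set $V$. Call an edge $a\to b$ *reducible* if it is the only edge leaving $a$ and the only edge entering $b$. Suppose also that $b\to a$ is not an edge. Put

$$V^\circ=V\setminus\{a,b\},\qquad Y=\{y:y\to a\},\qquad X=\{x:b\to x\}.$$

Then $X,Y\subseteq V^\circ$. Let $D^\circ$ be $D[V^\circ]$ together with all edges $y\to x$ for $y\in Y$, $x\in X$, and $y\ne x$. If $D$ is strongly connected, then $X$ and $Y$ are nonempty and $D^\circ$ is strongly connected.

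### S2.b Sufficiency

Let $D$ be a strongly connected spanning subnetwork of the network of a hexangulation, with arbitrary positive weights. We show by induction on $n$ that the kernel of $A$ is spanned by a strictly positive vector.

For $n=1$, the network is the cycle $1\to2\to3\to1$. Its kernel is spanned by $(w(2,3),w(3,1),w(1,2))$.

For $n\ge2$, use Lemma 1 to write the hexangulation as $Q^+$. Strong connectivity forces $D$ to contain the edge $a\to b$. This edge is reducible, with $Y\subseteq Y(c)$ and $X\subseteq X(c)$. Concatenating routes at $c$ shows that $D^\circ$ is a strongly connected spanning subnetwork of $\mathcal N(Q)$.

Rows $a$ and $b$ of the equation $Ap=0$ read

$$
p_b=\frac{\sum_{y\in Y}w(y,a)\,p_y}{w(a,b)},\qquad p_a=\frac{\sum_{x\in X}w(b,x)\,p_x}{w(a,b)}. \tag{S1}
$$

Substituting (S1) into the row of a node $v\in V^\circ$ gives

$$
\sum_{u\in V^\circ\setminus\{v\}}\bigl(w^\circ(u,v)-w^\circ(v,u)\bigr)p_u=0,\qquad w^\circ(u,v)=w(u,v)+\frac{w(u,a)\,w(b,v)}{w(a,b)},
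$$

because the terms with $u=v$ cancel. For $u\ne v$, the number $w^\circ(u,v)$ is positive on the edges of $D^\circ$ and zero elsewhere. These are therefore the kernel equations of $D^\circ$ for a choice of positive weights.

By induction, their solutions are the multiples of one strictly positive vector. Equation (S1) extends this vector uniquely, with $p_a,p_b>0$. This proves sufficiency in part 1 of Theorem 1, together with the kernel statement of part 2. ∎

### S2.c Necessity

*Refuges.* Call a node set $I$ *cyclic* if every edge of $D[I]$ lies on a directed cycle of $D[I]$. A set that induces no edges is cyclic. A *refuge* is a nonempty cyclic set $I\ne V$ such that every node outside $I$ that receives an edge from $I$ also sends an edge into $I$.

A digraph without a refuge is strongly connected. Otherwise, a strong component with no outgoing edges would be a refuge.

**Lemma 4.** *A coexistence network has no refuge.*

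*Proof.* Suppose that $I$ is a refuge. For each edge of $D[I]$, choose a directed cycle of $D[I]$ through it. Weight every edge of $D[I]$ by the number of chosen cycles that contain it. Give weight $S$ to all edges from $V\setminus I$ into $I$, and weight $1$ to all remaining edges.

Let $q$ be the indicator vector of $I$. Then $(Aq)_v=0$ for $v\in I$, and also for nodes outside $I$ that have no neighbor in $I$. Every other node sends an edge into $I$, and so has $(Aq)_v<0$. Such a node exists because the network is connected. Hence $p^{\mathsf T}Aq<0$ for every strictly positive $p$. Since $p^{\mathsf T}Aq=-(Ap)^{\mathsf T}q$, no such $p$ lies in the kernel. ∎

**Lemma 5.** *Every nonempty digraph has a cyclic set $J$ such that each node outside $J$ sends an edge into $J$.*

*Proof.* Tucker's theorem [10] states that for every real antisymmetric matrix $B$ there is a vector $q\ge0$ with $Bq\le0$ and $q-Bq>0$, where all inequalities are componentwise. Apply it to $B_{vu}=\mathbf 1_{u\to v}-\mathbf 1_{v\to u}$, and let $J$ be the support of $q$.

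For $v\notin J$ we have $(Bq)_v<0$, so $v$ sends an edge into $J$. Since $q^{\mathsf T}Bq=0$, we have $(Bq)_v=0$ on $J$. Assigning the flow $q_uq_v$ to each edge $u\to v$ of $D[J]$ therefore defines a positive circulation. A circulation decomposes into directed cycles, so $J$ is cyclic. ∎

**Lemma 6.** *A digraph $D$ with at least two nodes and no refuge has a reducible edge $a\to b$ such that $b\to a$ is not an edge.*

*Proof.* It suffices to find a reducible edge $a\to b$. If $b\to a$ were also an edge, then $\{a\}$ would be a refuge.

*Step 1: a path without shortcuts.* Let $H$ be maximal among the nonempty proper subsets of $V$ that induce a strongly connected digraph. Since $D$ is strongly connected, there is a path $v_1\to\dots\to v_m$ outside $H$ with an edge from $H$ to $v_1$ and an edge from $v_m$ to $H$. By maximality, every such path contains all of $V\setminus H$. It follows that:

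- edges leaving $H$ end at $v_1$;
- edges entering $H$ start at $v_m$;
- there is no edge $v_k\to v_l$ with $l>k+1$.

Moreover $m\ge2$, since otherwise $H$ would be a refuge.

If there is no backward edge $v_j\to v_i$ with $i<j$, then $v_1\to v_2$ is reducible. Otherwise choose a backward edge $v_j\to v_i$ with $j$ minimal and, subject to this, with $i$ maximal. Then

$$
\text{for every }k<j,\text{ the only edge leaving }v_k\text{ is }v_k\to v_{k+1}. \tag{S2}
$$

We show that $v_i\to v_{i+1}$ is reducible.

*Step 2: $j-i$ is even.* Suppose that $j-i$ is odd, and let $I=\{v_k:k<j,\ j-k\text{ odd}\}$. By (S2), $I$ induces no edges, and each node receiving an edge from $I$ is some $v_l$ with $l\le j$ and $j-l$ even. If $l<j$, this node sends an edge to $v_{l+1}\in I$. If $l=j$, it sends an edge to $v_i\in I$. So $I$ is a refuge, a contradiction.

*Step 3: no second edge enters $v_{i+1}$.* By Step 1, a second edge would be a backward edge $v_l\to v_{i+1}$. The choice of $i$ and $j$ gives $l>j$. Let $J$ be the set provided by Lemma 5 for $D[\{v_1,\dots,v_{l-1}\}]$. By (S2), for each $k<j$ at least one of $v_k,v_{k+1}$ lies in $J$.

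We claim that $v_{i+1}\in J$. Suppose not. Then $v_i\in J$. A directed cycle through the edge $v_j\to v_i$ must continue to $v_{i+1}$, so $v_j\notin J$ because $J$ is cyclic. By (S2), every directed cycle through a node $v_k$ with $k<j$ contains $v_j$. Hence $v_k$ and $v_{k+1}$ cannot both lie in $J$ when $k<j$. Membership in $J$ therefore alternates along $v_i,\dots,v_j$. As $j-i$ is even, this gives $v_j\in J$, a contradiction. The claim follows.

Since $l-1<m$, every edge leaving $J$ ends in $\{v_1,\dots,v_l\}$. Each node $v_k\notin J$ with $k<l$ sends an edge into $J$ by the choice of $J$. The node $v_l$ sends an edge to $v_{i+1}\in J$. Thus $J$ is a refuge of $D$, a contradiction. ∎

**Lemma 7.** *If $D$ has no refuge and $a\to b$ is as in Lemma 6, then $D^\circ$ has no refuge.*

*Proof.* Suppose that $I$ is a refuge of $D^\circ$. Form $I^+$ from $I$ by adding $a$ if $I$ meets $X$, and adding $b$ if $I$ meets $Y$. This is a nonempty proper subset of $V$. We show that it is a refuge of $D$.

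*The set $I^+$ is cyclic.* If $I$ misses $X$ or misses $Y$, then $D[I]=D^\circ[I]$, and any added node is isolated in $D[I^+]$.

If $I$ meets both sets, then $a,b\in I^+$. Every walk in $D^\circ[I]$ lifts to $D[I^+]$ when each added edge $y\to x$ is replaced by $y\to a\to b\to x$. So all edges of $D[I]$ lie on closed walks in $D[I^+]$. For $y\in Y\cap I$ and $x\in X\cap I$, either $x=y$ or $y\to x$ is an edge of $D^\circ[I]$. In both cases $D^\circ[I]$ has a walk from $x$ to $y$, possibly of length zero. Its lift closes up $y\to a\to b\to x$. Thus every edge of $D[I^+]$ lies on a closed walk, and hence on a directed cycle.

*Nodes reached from $I^+$ send an edge back.* Let $v\notin I^+$ receive an edge from $I^+$.

- If $v=a$, then $I$ meets $Y$. So $b\in I^+$, and $a\to b$ is the required edge.
- If $v=b$, then $a\in I^+$. So $I$ meets $X$, and $b$ sends an edge into $I$.
- If $v\in V^\circ$, then $v$ receives an edge from $I$ in $D^\circ$. This is clear if the given edge starts in $I$; if it starts at $b$, then $v\in X$ and $I$ meets $Y$. Hence $v$ sends an edge into $I$ in $D^\circ$. Either this edge belongs to $D$, or $v\in Y$ and $I$ meets $X$. In the second case $v\to a$ and $a\in I^+$.

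So $I^+$ is a refuge of $D$, a contradiction. ∎

*Completion of the necessity proof.* By Lemma 4, it suffices to show that every digraph $D$ with at least two nodes and no refuge is a spanning subdigraph of some $\mathcal N(Q)$. In particular, its number of nodes is then odd. We use induction on this number.

Choose $a\to b$ by Lemma 6. The sets $X,Y\subseteq V^\circ$ are nonempty. If $|V^\circ|=1$, then $D$ is a directed triangle, which is the network of one hexagon.

Otherwise, Lemma 7 and the induction hypothesis give a hexangulation $Q$ on $V^\circ$ with $D^\circ\subseteq\mathcal N(Q)$. For $y\in Y$ and $x\in X$, either $y=x$ or $y\to x$ is an edge of $D^\circ$. In both cases $s_y\rightsquigarrow e_x$. Lemma 3 provides a chord $c$ with $Y\subseteq Y(c)$ and $X\subseteq X(c)$. Insert a hexagon at $c$, with new nodes $a$ and $b$. By Lemma 1, $D\subseteq\mathcal N(Q^+)$. This completes parts 1 and 2 of Theorem 1. ∎

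### S2.d Generating networks

If a coexistence network is a proper spanning subnetwork of $\mathcal N(Q)$, then adding a missing edge of $\mathcal N(Q)$ preserves coexistence, by part 1. So every generating network equals some $\mathcal N(Q)$.

Conversely, $\mathcal N(Q)$ is a Hamiltonian coexistence network. If it remained a coexistence network after the addition of an edge, it would be a proper spanning subnetwork of some $\mathcal N(Q')$. Lemma 2 excludes this. The same lemma shows that $Q\mapsto\mathcal N(Q)$ is injective, which proves part 3. ∎

## S3. Counting edges and networks

### S3.a Proof of Theorem 3

Follow routes backward from a chord $c$. They split in two at each hexagon, never meet again because $T$ is a tree, and end at the sides $s_y$ with $y\in Y(c)$. Thus $|Y(c)|-1$ is the number of hexagons on routes that end at $c$. Likewise, $|X(c)|-1$ is the number of hexagons on routes that start at $c$.

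These two sets of hexagons lie on different sides of $c$. Together they are exactly the hexagons linked to a new hexagon inserted at $c$. The insertion does not change which old pairs are linked, so it raises $\lambda$ by $|X(c)|+|Y(c)|-2$. By (3), it raises the number of edges by $|X(c)|+|Y(c)|+1$. Starting from the triangle, induction gives $3n+\lambda(Q)$ edges.

Neighboring hexagons are linked, so $n-1\le\lambda(Q)\le\binom n2$. Together with Theorem 1, this gives both bounds. A network attains the upper bound exactly when it equals some $\mathcal N(Q)$ in which all pairs of hexagons are linked.

If two diagonals bounding the same hexagon share no corner, then the two hexagons directly behind them are not linked. Suppose instead that any two such diagonals share a corner. One of them is then an entry and the other an exit. The path in $T$ between any two hexagons, read in the appropriate direction, therefore extends to a route. This proves the criterion for equality.

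No three sides of a hexagon pairwise share corners. In the extremal case with $n\ge2$, the hexagons consequently form a chain, which the routes traverse in a unique direction. In each of its $n-2$ inner hexagons, the two diagonals meet at either a black or a white corner. Every sequence of these colors occurs, and it determines $Q$ up to relabeling. By Lemma 2, different sequences give non-isomorphic networks. ∎

### S3.b Proof of Theorem 2

*Fixed Hamiltonian cycle.* By Theorem 1 and Lemma 2, we must count the hexangulations with a fixed cyclic order. Let $B(\xi)$ be their generating function by the number of hexagons, including the term $1$ for a bare side. Removing the hexagon at a distinguished side gives $B=1+\xi B^5$. Lagrange inversion yields $[\xi^k]B^r=\beta_r(k)$, and the first assertion follows.

*Equivalence classes.* Take the polygon to be regular. By Lemma 2, an isomorphism between two of these networks is a color-preserving rotation that maps one hexangulation to the other. A color-preserving reflection interchanges entries and exits, and so reverses all edges. Thus $g_S$ is the number of orbits of the color-preserving dihedral group, which has order $2S$. We count the hexangulations fixed by each of its elements.

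The identity fixes all $\beta_1(n)$ of them.

Any other rotation in the group has odd order, so it cannot preserve a diagonal through the center. A hexangulation fixed by it therefore has an invariant central hexagon, and the order must be $3$. There are two such rotations if $3$ divides $S$, that is, if $n=3k+1$, and none otherwise. A fixed hexangulation is specified by a black corner of the central hexagon and by the dissections behind the next two sides, which contain $k$ hexagons in total. Each is obtained three times in this way. So each of the two rotations fixes $\frac S3\beta_2(k)$ hexangulations.

Each of the $S$ reflections has an axis joining a black corner to the opposite white corner. There are $\beta_1(n/2)$ fixed hexangulations in which the axis is a diagonal. In any other fixed hexangulation, the hexagon that the axis enters at the black corner is invariant. It has an even number of corners, so it also contains the opposite white corner. The hexangulation is then specified by the dissections behind the three sides of this hexagon on one side of the axis. These contain $(n-1)/2$ hexagons in total, which gives $\beta_3((n-1)/2)$ possibilities.

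Burnside's lemma now gives (4).

*All coexistence networks.* Put $E=(S-1)(S+9)/8$. By Theorems 1 and 3, there are at most $\beta_1(n)\,2^E\le2^{E+5n}$ classes. For the lower bound, keep the Hamiltonian cycle of the white fan and any subset of its other $E-S$ edges. Each resulting network is a coexistence network with a unique Hamiltonian cycle, so each class occurs at most $2S$ times. Hence there are at least $2^{E-S}/(2S)$ classes. ∎

## S4. Proof of Theorem 4

*Signs in a coexistence network.* By Theorem 1, the adjugate vector of a coexistence network is a nonzero multiple of a strictly positive vector, for all positive weights. By continuity, its sign does not depend on the weights. Give the edges of one perfect matching of $\mathcal N-i$ weight $1$, and let all other weights tend to zero. This isolates the monomial of that matching in $r_i$. Hence all monomials in all entries of $r$ have the same sign.

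*Part 1.* A spanning subgraph of $\mathcal N(Q)$, with the inherited orientation, retains a subset of these monomials. So its orientation is Pfaffian. Conversely, a factor-critical graph is connected, and a Pfaffian orientation makes $r$ or $-r$ strictly positive for all weights. The oriented graph is thus a coexistence network, and Theorem 1 applies.

*Part 2, upper bound.* By Theorem 1, it suffices to treat the networks of hexangulations. The bound holds for $n=1$. For $n\ge2$, Lemma 1 lets us write the hexangulation as $Q^+$ with $v\notin\{a,b\}$. Let $\mu$ be the number of perfect matchings of $\mathcal N(Q)-v$.

Exactly $\mu$ perfect matchings of $\mathcal N(Q^+)-v$ contain $a\to b$. Every other one contains edges $y\to a$ and $b\to x$ with $y\in Y(c)$, $x\in X(c)$, and $y\ne x$. Replacing them by $y\to x$ gives a perfect matching of $\mathcal N(Q)-v$ with a marked edge from $Y(c)$ to $X(c)$. The marked matching determines the original one.

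No perfect matching of $\mathcal N(Q)-v$ contains two edges $y_1\to x_1$ and $y_2\to x_2$ from $Y(c)$ to $X(c)$. If one did, replacing them by the edges $y_1\to x_2$ and $y_2\to x_1$ would give another perfect matching. The two terms in the Pfaffian would differ by one transposition and so have opposite signs, which we have excluded. Hence $\mathcal N(Q^+)-v$ has at most $2\mu$ perfect matchings, and the bound $2^{n-1}$ follows by induction.

*Part 2, equality.* Consider the black fan (6). Choose any subset $k_1<\dots<k_q$ of $\{1,\dots,n-1\}$, possibly empty, and put $k_{q+1}=n$. Match $S$ with $2k_1-1$, and match $2k_l$ with $2k_{l+1}-1$ for $1\le l\le q$. For every index $k\notin\{k_1,\dots,k_{q+1}\}$, match $2k-1$ with $2k$. These are $2^{n-1}$ distinct matchings, each covering every node except $2n$. ∎
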